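\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\snd}[1]{{!}#1}
\newcommand{\rcv}[1]{{?}#1}
\newcommand{\Pc}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}

\title{A Short Proof of the Intractability of Buffer Allocation\\
in Message Passing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message passing program with a static communication pattern may deadlock
when it runs out of buffers. Brodsky, Pedersen and Wagner proved that
minimizing the number of buffers that prevents deadlock is $\NP$-hard under
four buffering schemes, and that checking a given buffer assignment is
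$\coNP$-complete under two of them, the receive side and the mixed scheme.

We give a short proof of this theorem in the same model. One reduction from
Feedback Arc Set handles minimization under all four schemes, and one from
Independent Set handles checking. In both, each process either only sends or
only receives. We also derive the rest of their complexity classification,
including the entry that they conjectured: send side assignments can be
checked in polynomial time.
\end{abstract}

\section{Introduction}

A buffer lets a process finish a send before its partner reaches the matching
receive. Some programs depend on this, and deadlock on a machine that supplies
too few buffers. Brodsky, Pedersen and Wagner~\cite{BPW} posed three questions
about programs whose communication pattern is fixed in advance. The Buffer
Allocation Problem (BAP) asks how few buffers can rule out deadlock. The Buffer
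Sufficiency Problem (BSP) asks whether a given assignment of buffers does so.
The Nonblocking Buffer Allocation Problem (NBAP) asks how few buffers ensure
that every send finds one. Each question has four versions: buffers may belong
to receivers, to senders, to both (the mixed scheme), or to channels. Their
main result is that the first two problems are intractable.

\begin{maintheorem}[Brodsky, Pedersen and Wagner]
BAP is $\NP$-hard under each of the four schemes. BSP is $\coNP$-complete
under the receive side scheme and under the mixed scheme.
\end{maintheorem}

We prove this with two small constructions. In the first, a process that
receives just two messages forces one sender to wait for another, and a single
buffer cancels this constraint. Minimizing buffers then amounts to deleting
the fewest arcs that make a digraph acyclic. In the second, the vertices of a
graph compete for one buffer on each edge, and a vertex that wins all of its
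edges may take a buffer from a common pool of size $k$. Deadlock is possible
exactly when $k$ vertices can win at once, that is, when the graph has an
independent set of size $k$.

The proof of the Main Theorem consists of Lemma~\ref{lem:basic},
Sections~\ref{sec:bap} and~\ref{sec:bsp}, and the opening paragraphs of
Sections~\ref{sec:send}--\ref{sec:channel}, which transfer the result to the
other schemes. The remaining material proves the other entries of the
classification in~\cite{BPW}. The only external facts used are the
$\NP$-completeness of three standard graph problems.

\section{Related Work}

The model and the theorem come from~\cite{BPW}, and we know of no other proof.
There, hardness of BAP is obtained from 3SAT, with a ring of processes for each
variable and each clause. A barrier process divides the execution into epochs
so that the rings do not interfere with one another. The mixed scheme needs a
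further widget on every message, and the channel scheme needs a second
reduction. Hardness of BSP is obtained from TAUTOLOGY, with variable, term,
disjunction and disperser widgets. Our constructions need no barriers, epochs
or dispersers, and one lemma, read directly from the rules of the model,
replaces the lemmas on rings and dependency graphs. We do keep two ideas
from~\cite{BPW} in Section~\ref{sec:bsp}. One is \emph{buffer stealing}, where
an early message occupies a buffer that another message needs. The other is
the \emph{arbitrator}, a stalled process whose single buffer admits one of two
senders.

Feedback Arc Set has been used before to prove hardness of buffer
minimization, by Bhattacharyya, Murthy and Lee~\cite{BML} for the scheduling of
dataflow graphs; see also~\cite{MBGS} for a related hardness result. That model
has no rendezvous and no competition for a shared pool. The argument for
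Theorem~\ref{thm:single} is a determinacy argument in the tradition of
Kahn~\cite{Kahn}.

Pedersen, Brodsky and Sampson~\cite{PBS} later used barriers and epochs to
approximate BAP. Hardness is also known for deadlock detection in single-path
MPI programs~\cite{FKNS} and for consistency checking of channel
executions~\cite{SMMP}. Those problems concern the matching or ordering of
messages, rather than the allocation of buffers.

\section{Definitions}

We use the model of~\cite{BPW}, with a more compact notation.

\subsection{The Graph Based Framework}

Each \textbf{message} $m$ has a send vertex $\snd{m}$ and a receive vertex
$\rcv{m}$. The vertices are partitioned into chains, called
\textbf{components}, one for each process, and $\snd{m}$ and $\rcv{m}$ lie in
different components. We write a component as a word that lists its vertices
in order. The \textbf{communication graph} has an arc from each vertex to the
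next one in its component, and an arc from each $\snd{m}$ to $\rcv{m}$. It must
be acyclic, which is automatic when every component only sends or only
receives. (We omit the start and end vertices of~\cite{BPW}, which never delay
anything.)

Buffers are represented by \textbf{tokens}, which are kept in pools. A
\textbf{token assignment} $B$ gives the number of tokens in each pool, and its
size $|B|$ is their total. The scheme determines which tokens are
\textbf{available} to a message.
\begin{itemize}
\item In the \textbf{receive side} and \textbf{send side} schemes each
component has a pool. A message may take a free token of its receiver or of
its sender, respectively.
\item In the \textbf{mixed} scheme each component has a pool. A message takes a
free token of its sender or, failing that, of its receiver. Failing both, it
may take its sender's token from another outgoing message, provided that the
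latter can replace it with a free token of its own receiver.
\item In the \textbf{channel} scheme each pair (sender, receiver) has a pool,
which serves the messages of that pair.
\end{itemize}

\subsection{Colouring the Communication Graph}

Initially all vertices are red. A vertex, of any colour, is \textbf{ready} if
it is first in its component or the vertex before it in its component is green.
An execution is a \textbf{colouring sequence}, each step of which applies one of
these rules to some message $m$.
\begin{enumerate}
\item If $\snd{m}$ is red and ready, it turns yellow.
\item If $\snd{m}$ is yellow and $\rcv{m}$ is red and ready, then $\rcv{m}$
turns yellow.
\item If $\snd{m}$ is yellow, $\rcv{m}$ is red, and a token is available to
$m$, then $m$ takes the token and $\rcv{m}$ turns yellow.
\item If $\snd{m}$ and $\rcv{m}$ are yellow, then $\snd{m}$ turns green.
\item If $\snd{m}$ is green and $\rcv{m}$ is yellow and ready, then $\rcv{m}$
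turns green and $m$ returns its token, if it holds one.
\end{enumerate}
A message is \textbf{sent} if $\snd{m}$ is green, and \textbf{received} if
$\rcv{m}$ is green. The vertices of a component turn green in order, and a
message is sent before it is received. By a \textbf{colouring} we always mean
one reached by these rules; it is \textbf{final} if no rule applies. A sequence
has at most four steps per message, so it can always be extended to a final
colouring. It then \textbf{completes} if all vertices are green, and
\textbf{deadlocks} otherwise.

An assignment is \textbf{safe} if no sequence deadlocks. It is
\textbf{nonblocking} if, in every colouring, rule~3 applies to every message
whose send is yellow and whose receive is red. Given a communication graph, BSP
asks whether a given $B$ is safe. BAP and NBAP ask, for a given $k$, whether
some $B$ with $|B|\le k$ is safe or nonblocking, respectively.

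\section{A Useful Lemma}

\begin{lemma}\label{lem:basic}
Under each scheme, in any colouring:
\begin{enumerate}
\item[(a)] if $m$ is sent and $\rcv{m}$ is not ready, then $m$ holds a token.
\end{enumerate}
In a final colouring:
\begin{enumerate}
\item[(b)] if $\snd{m}$ and $\rcv{m}$ are both ready, then $m$ is received;
\item[(c)] if $\snd{m}$ is ready and $m$ is unsent, then no token is available
to $m$;
\item[(d)] if $m$ holds a token, then $m$ is sent but not received.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\rcv{m}$ has never been ready, so it turned yellow by rule~3, and
rule~5 has not been applied to it. In a final colouring, rules~1 and~4 leave two
possibilities for an unreceived message whose send is ready: $(\snd{m},\rcv{m})$
is coloured (yellow, red) or (green, yellow). If $\rcv{m}$ were ready, rule~2
or rule~5 would apply, which gives~(b). In the first case an available token
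would enable rule~3, which gives~(c). Only in the second case can $m$ hold a
token, which gives~(d).
\end{proof}

\section{Buffer Allocation in Systems with Receive Side Buffers}

\subsection{The Buffer Allocation Problem}\label{sec:bap}

Given a linear order on the vertices of a loopless digraph $D$, call an arc
$(u,v)$ \textbf{forward} if $u$ precedes $v$, and \textbf{backward} otherwise.
Feedback Arc Set asks whether some order has at most $k$ backward arcs;
equivalently, whether deleting at most $k$ arcs makes $D$ acyclic. This problem
is $\NP$-complete~\cite{Karp}.

\begin{theorem}\label{thm:bap}
BAP is $\NP$-hard under the receive side scheme.
\end{theorem}

\begin{proof}
Take a component $P_v$ for each vertex of $D$ and a component $Q_e$ for each
arc. For $e=(u,v)$, component $Q_e$ receives a message $t_e$ from the tail
$P_u$, and then a message $h_e$ from the head $P_v$:
\[
P_v=(\snd{h_e})_{e\text{ enters }v}\ \ (\snd{t_e})_{e\text{ leaves }v},
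\qquad\qquad
Q_e=\rcv{t_e}\ \ \rcv{h_e}.
\]
The order within each bracket is arbitrary. The next two properties show that
the least size of a safe assignment equals the least number of backward arcs.

\begin{property}\label{prop:lower}
Under any of the four schemes, if $B$ is safe, then some order has at most
$|B|$ backward arcs.
\end{property}

Fix a sequence that completes. Let $\tau(v)$ be the first time at which all the
messages $h_e$ of $P_v$ are sent, and order the vertices by nondecreasing
$\tau$. If $e=(u,v)$ is backward, then $\tau(u)\ge\tau(v)$, so $t_e$ is still
unsent at time $\tau(v)$. By Lemma~\ref{lem:basic}(a), $h_e$ holds a token at
that time; charge $e$ to this token. Arcs with the same head are charged to
different tokens, because their messages hold them simultaneously. So are arcs
with different heads, because their messages involve disjoint pairs of
components and hence different pools. This proves Property~\ref{prop:lower}.

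\begin{property}\label{prop:upper}
For any order, an assignment that gives a token to $Q_e$ for each backward arc
$e$ is safe.
\end{property}

Consider a final colouring. Each $\rcv{t_e}$ is ready, so by
Lemma~\ref{lem:basic}(b), $t_e$ is received whenever $\snd{t_e}$ is ready.
Suppose that some $P_v$ has an unsent message, and take the earliest such $v$
in the order. The first unsent message of $P_v$ must then be $h_e$, for some
$e=(u,v)$.
\begin{itemize}
\item If $e$ is forward, then $t_e$ is sent, by the choice of $v$, and hence
received. Thus $\rcv{h_e}$ is ready, contrary to Lemma~\ref{lem:basic}(b).
\item If $e$ is backward, then $Q_e$ has a token. By Lemma~\ref{lem:basic}(d)
neither $t_e$ nor $h_e$ holds it, so it is available to $h_e$, contrary to
Lemma~\ref{lem:basic}(c).
\end{itemize}
Hence all messages are sent. By Lemma~\ref{lem:basic}(b), every $t_e$ and then
every $h_e$ is received. This proves Property~\ref{prop:upper} and the theorem.
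\end{proof}

\subsection{The Buffer Sufficiency Problem}\label{sec:bsp}

Independent Set asks whether a simple graph $H=(V,E)$ has $k$ pairwise
nonadjacent vertices. It is $\NP$-complete, being Clique in the complement
graph~\cite{Karp}.

\begin{theorem}\label{thm:bsp}
BSP is $\coNP$-complete under the receive side scheme.
\end{theorem}

\begin{proof}
A deadlocking sequence has linear length and certifies that an assignment is
unsafe, so the problem is in $\coNP$.

Given $H$ and $k$, let $R=E\cup\{z\}$, where $z$ is a new symbol. Fix linear
orders on $V$ and on $R$, with $z$ last; all the lists below follow these
orders. The components and their tokens are:
\[
\begin{array}{lll}
P_v=(\snd{m_{v,e}})_{e\ni v}\ \ \snd{m_{v,z}}
   &\quad\text{for } v\in V, &\quad\text{no tokens;}\\[3pt]
Y=\snd{y}\ \ (\snd{g_r})_{r\in R}, & &\quad\text{no tokens;}\\[3pt]
Q_e=\rcv{g_e}\ \ (\rcv{m_{v,e}})_{v\in e}
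   &\quad\text{for } e\in E, &\quad\text{one token;}\\[3pt]
Q_z=\rcv{g_z}\ \ (\rcv{m_{v,z}})_{v\in V}\ \ \rcv{y}, &
   &\quad k\text{ tokens.}
\end{array}
\]
Every $Q_r$ begins by waiting for $g_r$, so nothing is received until $y$ is
sent. We claim that some sequence deadlocks if and only if $H$ has an
independent set of size $k$.

Suppose that $I$ is such a set. Let each $P_v$, $v\in I$, send all of its
messages by rules 1, 3 and~4. This is possible because no two of these
components send to the same $Q_e$, and it takes all $k$ tokens of $Q_z$. Until
$g_z$ is received, none of these tokens returns and $\rcv{y}$ is not ready, so
by Lemma~\ref{lem:basic}(a), $y$ cannot be sent. But $g_z$ cannot be sent
before $y$. Hence every extension to a final colouring deadlocks.

Suppose instead that there is no such set, and consider a final colouring. If
$y$ is unsent, then by Lemma~\ref{lem:basic}(c) and~(d) the tokens of $Q_z$ are
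held by $k$ sent messages $m_{v,z}$. Each of the $k$ corresponding components
$P_v$ has also sent all of its messages $m_{v,e}$, and by
Lemma~\ref{lem:basic}(a) each of these holds the only token of $Q_e$. So no two
of the $k$ vertices share an edge, a contradiction. Therefore $y$ is sent. Now
go through the messages $g_r$ in order, then the $m_{v,r}$ in lexicographic
order of $(v,r)$, and lastly $y$. Each has both of its vertices ready if the
messages before it in this list are received. By Lemma~\ref{lem:basic}(b) and
induction, all messages are received, so there is no deadlock.
\end{proof}

\begin{remark}
The messages $y$ and $g_z$ are received in the opposite order to that in which
they are sent. The model permits this, but it is easily avoided. Replace $Y$ by
the two components $\snd{y}\ \snd{w}$ and $\rcv{w}\ (\snd{g_r})_{r\in R}$, both
without tokens. At most one message then passes between any two components, and
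the proof is the same, with $w$ placed at the head of the last list.
\end{remark}

\subsection{The Nonblocking Buffer Allocation Problem}\label{sec:nbap}

This subsection is not needed for the Main Theorem. It recasts the interval
overlap method of~\cite{BPW}, without attempting to match its running time. A
\textbf{cut} is a set $X$ of vertices that is closed under predecessors in the
communication graph. A message $m$ \textbf{crosses} $X$ if $\snd{m}\in X$ and
$\rcv{m}\notin X$. Outside the mixed scheme, each message is served by a single
pool. The \textbf{width} of a pool is the largest number of its messages that
cross one cut.

\begin{theorem}\label{thm:width}
Under the receive side, send side and channel schemes, an assignment is
nonblocking if and only if every pool has at least as many tokens as its width.
The widths can be computed in polynomial time, so NBAP is in $\Pc$ under these
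schemes.
\end{theorem}

\begin{proof}
In any colouring, the green vertices and the yellow sends form a cut. It is
crossed by every message that holds a token, and by every message with a yellow
send and a red receive. So the widths suffice. Conversely, a nonblocking
assignment lets us colour any cut green in topological order, using rules 1, 3
and~4 at each send and rule~5 at each receive. Every crossing message then
holds a token.

To compute the width of a pool, consider a cut $X$ crossed by at least one of
its messages. If these messages have a common receiver, let $x$ be the first of
their receives outside $X$. Enlarge $X$ to the set of vertices not reachable
from $x$; this adds none of their receives. If they have a common sender, let
$x$ be the last of their sends in $X$. Shrink $X$ to $x$ and its ancestors; this
removes none of their sends. In either case the number of the pool's crossing
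messages does not decrease, so it is enough to examine one cut for each
vertex~$x$.
\end{proof}

\section{Buffer Allocation in Systems with Send Side Buffers}\label{sec:send}

BAP is $\NP$-hard by the construction of Theorem~\ref{thm:bap}.
Property~\ref{prop:lower} already covers this scheme. In
Property~\ref{prop:upper}, give $P_v$ one token for each backward arc entering
$v$. Only the backward case of the proof changes. The proof shows that a sent
message of $P_v$ is received if it is some $t_f$, or some $h_f$ with $f$
forward. By Lemma~\ref{lem:basic}(d), the tokens of $P_v$ can therefore be held
only by messages $h_f$, where $f\ne e$ is a backward arc entering $v$. This
leaves a token available to $h_e$, as required.

That BSP is in $\Pc$ under this scheme was conjectured in~\cite{BPW}, on the
grounds that each pool serves its messages in a fixed order. The next proof
makes that reason precise.

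\begin{theorem}\label{thm:single}
Under the send side and channel schemes, all final colourings for a given graph
and assignment have the same green vertices. Hence, under both schemes, BSP is
in $\Pc$ and BAP is $\NP$-complete.
\end{theorem}

\begin{proof}
Let $\chi$ be final, and suppose that some sequence turns green a vertex that
is not green in $\chi$. Let $x$ be the first such vertex, and let $\chi'$ be
the colouring just after it turns green. Then $x$ is ready in $\chi$. If
$x=\rcv{m}$, then $m$ is sent in $\chi$, contrary to Lemma~\ref{lem:basic}(b).
So $x=\snd{m}$ for some $m$.

Let the pool of $m$ have $b$ tokens. By Lemma~\ref{lem:basic}(c) and~(d), they
are held in $\chi$ by $b$ sent but unreceived messages. These have the same
sender as $m$, so they precede $m$. Thus they and $m$ are all sent in $\chi'$.
By Lemma~\ref{lem:basic}(b), none of the $b+1$ receives is ready in $\chi$.
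They lie outside the component of $x$, so none is ready in $\chi'$ either. By
Lemma~\ref{lem:basic}(a), $b+1$ tokens of the pool are held in $\chi'$, which
is impossible.

To decide BSP, run any one sequence to a final colouring. This also places BAP
in $\NP$; its hardness is shown above and in Section~\ref{sec:channel}.
\end{proof}

\section{Buffer Allocation in Systems with Send and Receive Side Buffers}

If tokens are assigned only to components that never send, then the mixed
scheme has exactly the same colouring sequences as the receive side scheme.
This is the case in Theorem~\ref{thm:bsp}, so BSP is $\coNP$-complete under the
mixed scheme, with a deadlocking sequence again serving as the certificate. It
is also the case in Property~\ref{prop:upper} when only the $Q_e$ have tokens.
Together with Property~\ref{prop:lower}, this shows that BAP is $\NP$-hard.

The last hardness result of~\cite{BPW} also has a short proof. Vertex Cover
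asks whether some set of at most $k$ vertices meets every edge of a graph. It is
$\NP$-complete~\cite{Karp}, even for connected graphs, since joining a new
vertex to all vertices of a nonempty graph raises the optimum by exactly one.

\begin{theorem}
NBAP is $\NP$-hard under the mixed scheme.
\end{theorem}

\begin{proof}
Given a connected graph $(V,E)$, take a walk $v_0,v_1,\dots,v_\ell$ of length
$\ell\le 2|E|$ that uses every edge. Take a component for each vertex, and let
message $m_i$ go from $v_{i-1}$ to $v_i$. Each component lists its vertices by
increasing index. Then $\rcv{m_i}$ immediately precedes $\snd{m_{i+1}}$, so the
communication graph is acyclic and the messages are executed one at a time.

Whenever $\snd{m_i}$ is yellow and $\rcv{m_i}$ is red, all tokens are therefore
free. This situation can be reached for every $i$, by using rule~2 for the
earlier messages. Hence an assignment is nonblocking exactly when every edge
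has an endpoint with a token, and the least size of such an assignment is the
size of a minimum vertex cover.
\end{proof}

\section{Buffer Allocation in Channel Based Systems}\label{sec:channel}

Once more, BAP is $\NP$-hard by the construction of Theorem~\ref{thm:bap}.
Property~\ref{prop:lower} covers this scheme. In Property~\ref{prop:upper},
give the token of a backward arc $e=(u,v)$ to the channel $(P_v,Q_e)$. This
channel carries only $h_e$, so the proof is unchanged. No channel of the
construction carries two messages, so the requirement of~\cite{BPW} that
channels deliver in order is met. This completes the proof of the Main Theorem.

By Theorems~\ref{thm:width} and~\ref{thm:single}, NBAP and BSP are in $\Pc$
under this scheme, and BAP is $\NP$-complete.

\section{Conclusion}

The two intractability results have different causes, and each is already
present in systems of pure senders and pure receivers. Allocating buffers is
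hard because one must choose where to break cycles of waiting, and this does
not depend on the scheme. Checking an allocation is hard because several
senders can compete for one pool, and it becomes easy under the two schemes
that exclude such competition. The table lists what has been proved here. All
of its entries are due to~\cite{BPW}, except that send side BSP, and with it
the membership of send side BAP in $\NP$, is a conjecture there.

\begin{center}
\begin{tabular}{|l||c|c|c|c|}\hline
Problem & Receive side & Send side & Mixed & Channel\\ \hline\hline
BAP  & $\NP$-hard & $\NP$-complete & $\NP$-hard & $\NP$-complete\\ \hline
BSP  & $\coNP$-complete & $\Pc$ & $\coNP$-complete & $\Pc$\\ \hline
NBAP & $\Pc$ & $\Pc$ & $\NP$-hard & $\Pc$\\ \hline
\end{tabular}
\end{center}

\end{document}
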